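# Limits of Contribution Thresholds for Multi-Round Updates in Label-Skewed Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cluster-Aware Multi-round Update (CAMU) strategy for federated learning grants extra local updates to the clusters whose label histograms score highest. This paper asks how much convergence speed such a threshold loses against the best choice of $k$ clusters. We assume pure label skew, strongly convex losses with bounded higher derivatives, exact gradients, and linear-span methods in which each cluster trains on its own loss. We first show that the optimal error reduction per round equals, up to a histogram-independent factor, an explicit moment residual of the selected histograms. With three labels, every score computed from a cluster's histogram, its size and the global histogram can then lose a factor arbitrarily close to $k$ in speed. For many equal-sized clusters with independent Dirichlet histograms, however, the CAMU threshold loses at most a factor depending only on the number of labels. Finally, in the mild-skew limit with an unrestricted number of labels, no polynomial-time rule achieves a constant factor unless planted cliques in $N$-vertex graphs can be detected in time $N^{O(\log\log N)}$.

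## I. Introduction

Federated learning (FL) saves communication by letting participants compute between aggregations. When energy is scarce, only some of them can do so, and the base station (BS) must choose which. Sun et al. [1] proposed CAMU for this purpose. It assigns cluster $c$ the contribution
$$\vartheta_c=|\mathcal D_c|\,e^{1/W_c},$$
where $|\mathcal D_c|$ is its sample size and $W_c$ is the Wasserstein distance from its label distribution to the global one. Clusters above a threshold perform several local updates, and the rest perform one.

The value of local computation is best understood under Hessian similarity. Shamir et al. [2] introduced DANE, which averages the solutions of drift-corrected local problems. Arjevani and Shamir [3] proved round lower bounds, and Kovalev et al. [4] attained the optimal orders of communication and computation together. More recently, Tovmasyan et al. [5] obtained sharp rates for SCAFFOLD, Wang and Wang [6] computed the exact worst-case performance of DIGing with local updates, and M. Wang [7] determined the trade-off between bias and conditioning for uncorrected local updates. However, these results do not use the positions of the label distributions relative to one another.

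Other studies treat participants unequally. Listo Zec et al. [8] chose convex aggregation weights that match the first moment of the label distributions, with a guarantee for a single local step. Maranjyan et al. [9] let well-conditioned clients take fewer steps. Balakrishnan et al. [10] selected clients through a submodular surrogate. To our knowledge, no earlier work compares a contribution threshold with the best selection of multi-round clusters when each selection is followed by its best algorithm.

We make this comparison in the model of Section II, under assumptions A1–A3 below. The contributions are as follows.

- The optimal speed of every selection is determined up to an additive constant. When the histograms are at distance of order $\varepsilon$ from the global one, the optimal error reduction per round has order $\varepsilon^{\nu}$. Here $\nu$ is the least degree of a polynomial that vanishes at the selected histograms but not at the global one. Preconditioning by one cluster gives $\varepsilon$, and DANE gives $\varepsilon^2$ on quadratics, whereas $\nu$ can be as large as $k$.
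- Every per-cluster score is shown to lose a factor approaching $k$ on some three-label federation. On large random federations, the loss of the CAMU score is bounded independently of $k$.
- In the mild-skew limit, approximating the best selection within any constant is shown to be hard under a planted clique hypothesis. For three labels, a polynomial-time rule achieves the factor $\sqrt{2k}$.

Section II sets up the model. Section III evaluates a given selection, and Section IV studies how to choose one. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a polynomial $Q$, $\|Q\|_1$ is the sum of the magnitudes of its coefficients. For a multi-index $\alpha$, $x^\alpha$ is a monomial of degree $|\alpha|$, with $0^0=1$. The letter $K$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $k$, the label set and its metric, and the constants in A1–A2.

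## II. System Model

### A. Learning Model

There are $C$ clusters and $m+1\ge2$ labels. Cluster $c$ has a label probability mass function (PMF) $\pi_c$, known to the BS. The global PMF $\bar\pi$ is the average of the $\pi_c$, weighted by $|\mathcal D_c|$.

We assume pure label skew: label $\ell$ has the same loss $f_\ell$ in every cluster. The cluster and global losses are
$$F_c=\sum_\ell\pi_{c\ell}f_\ell,\qquad F=\sum_\ell\bar\pi_\ell f_\ell ,$$
and $w^*$ minimizes $F$.

The *offset* $x_c\in[-1,1]^m$ consists of the first $m$ entries of $\pi_c-\bar\pi$. We exclude the trivial case $x_c=0$. For any fixed metric on the labels, $W_c$ is a norm of $x_c$.

### B. Communication Model

A nonempty set $S$ of at most $k$ clusters is selected for multi-round updates. Training starts at $w^{[0]}=0$, and each global round has two stages.

1. Every cluster evaluates $\nabla F_c$ once, and the results are shared through the BS.
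2. Every cluster in $S$ evaluates $\nabla F_c$ up to $n$ more times without communicating. The results are then shared.

The number $n$ is fixed before training and may be arbitrarily large. Gradients and transmissions are exact.

As is customary for such lower bounds [3], [11], we consider *span methods*. Each query point, and the output $w^{[T]}$, must lie in the span of the gradients then available to the party that forms it. The coefficients are arbitrary. This class includes noiseless full-batch CAMU, momentum, control variates and signed aggregation weights. Allowing only one exchange per round, as in [1], changes the speeds below by a factor of at most two, since two such rounds emulate one of ours.

## III. Joint Contribution of a Set of Clusters

### A. Moment Residual

Define
$$\Lambda(S)=\min_{G\in\mathbb R^S}\ \max_{|\alpha|\le|S|}\Big|\,0^\alpha-\sum_{c\in S}G_c\,x_c^\alpha\Big|. \tag{1}$$
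This measures how well signed weights on the selected PMFs can imitate a cluster with the global PMF. Linear programming duality gives
$$\Lambda(S)=\max\{Q(0):\ \deg Q\le|S|,\ \|Q\|_1\le1,\ Q(x_c)=0\ \ \forall c\in S\}. \tag{2}$$
Set $\Lambda(\emptyset)=1$. Solving (2) for one cluster, and multiplying polynomials for disjoint sets $A$ and $B$, gives
$$\Lambda(\{c\})=\frac{\|x_c\|_\infty}{1+\|x_c\|_\infty},\qquad \Lambda(A\cup B)\ge\Lambda(A)\Lambda(B). \tag{3}$$

### B. Update Strategy

Let $G$ attain (1), and let $L$ be the smoothness constant. At the current model $w$, the first stage provides $\nabla F(w)$. Each selected cluster starts from $z_{c,0}=0$ and computes
$$z_{c,i+1}=z_{c,i}-\tfrac1L\big[\nabla F_c(w+z_{c,i})-\nabla F_c(w)+\nabla F(w)\big],\qquad 0\le i\le n. \tag{4}$$
The BS then sets
$$w^+=w+\sum_{c\in S}G_c\,z_{c,n+1}. \tag{5}$$
The local problem solved by (4) is that of DANE [2]. The difference lies in the weights.

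### C. Convergence Analysis

We make three assumptions.

**A1** Each $f_\ell$ satisfies $\mu I\preceq\nabla^2f_\ell\preceq LI$, where $0<\mu<L$. Write $\kappa=L/\mu$.

**A2** Each $f_\ell$ is $C^{k+1}$, and its derivatives of orders $3,\dots,k+1$ have operator norm at most $M$.

**A3** The minimizer satisfies $\|w^*\|\le1$.

Let $\mathcal E_T(S)$ be the infimum, over span methods, of the worst-case error $\|w^{[T]}-w^*\|$. The worst case ranges over all losses satisfying A1–A3, in all dimensions. The *speed* of $S$ is
$$\Theta(S)=\liminf_{T\to\infty}\tfrac1T\ln\big(1/\mathcal E_T(S)\big).$$
It is positive and nondecreasing in $S$. The number of rounds needed for high accuracy is inversely proportional to it.

**Theorem 1:** *Under A1–A3, for all PMFs, all selections $S$ and all $T\ge1$,*
$$\big(\Lambda(S)/K\big)^T\le\mathcal E_T(S)\le\big(K\Lambda(S)\big)^T .$$
*Hence $|\Theta(S)-\ln(1/\Lambda(S))|\le\ln K$. The lower bound holds already for quadratic losses. When $K\Lambda(S)\le1$, the strategy (4)–(5) attains the upper bound for sufficiently large $n$.*

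*Proof:* See Appendix I.

The theorem is informative when $\Lambda(S)$ is small. One such regime is *mild skew*, in which $x_c=\varepsilon u_c$ for fixed directions $u_c\ne0$ and $\varepsilon\to0$. Define
$$\nu(S)=\min\{\deg Q:\ Q(0)=1,\ Q(u_c)=0\ \ \forall c\in S\}.$$
In algebraic geometry, this is the degree of a separator of the origin [12]. A product of affine factors shows that $1\le\nu(S)\le|S|$.

**Corollary 1:** *Under A1–A3, the following hold.*

*(a) With two labels and distinct PMFs, $\big|\Theta(S)-\sum_{c\in S}\ln(1/W_c)\big|\le K$.*

*(b) Under mild skew, $\Theta(S)=\nu(S)\ln(1/\varepsilon)+O(1)$, where the bounded term may depend on the directions.*

*Proof:* See Appendix II.

With two labels, therefore, contributions add, and ranking distinct PMFs by $W_c$ is optimal up to an additive constant. With more labels, the arrangement matters. A set of $k$ distinct PMFs on a line through $\bar\pi$ has $\nu=k$, while a set on a line that misses $\bar\pi$ has $\nu=1$.

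## IV. Cluster Selection under a Computation Budget

### A. Problem Formulation

If at most $k$ clusters can perform multi-round updates, the BS faces
$$\mathcal P1:\qquad\Theta^*=\max_{1\le|S|\le k}\Theta(S).$$
By Corollary 1, ratios of speeds converge under mild skew to ratios of $\nu$. The limiting problem is
$$\mathcal P2:\qquad\nu^*=\max_{1\le|S|\le k}\nu(S).$$

A *score* is any real function $\vartheta(\pi_c,|\mathcal D_c|,\bar\pi)$. Its threshold selection $S_\vartheta$ consists of the $k$ highest-scoring clusters, with ties resolved in favor of lower indices. The ratio $\Theta^*/\Theta(S_\vartheta)$ measures the loss caused by the selection alone.

### B. Performance of Contribution Thresholds

In the worst case, no choice of score helps.

**Theorem 2:** *Assume A1–A3, and let $k\ge2$ and $\eta>0$. For every score, there is a federation with three labels, uniform global PMF and $2k+2$ equal-sized clusters on which*
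$$\Theta^*\ge(k-\eta)\,\Theta(S_\vartheta).$$
*Conversely, in every federation, any selection $S$ containing a cluster of least $W_c$ satisfies $\Theta^*\le k\,\Theta(S)+K$.*

*Proof:* See Appendix II.

Thus no score has a better worst-case factor than selecting the single nearest cluster, up to the additive constant. Random federations behave differently. For real $y\ge0$, let $d(y)$ be the least integer $d\ge0$ with $\binom{d+m}{m}>y$. For fixed $m$, $d(k)$ has order $k^{1/m}$.

**Theorem 3:** *Assume A1–A3, and fix $k$ and $m$. Let the clusters have equal sizes and independent PMFs from a fixed law whose density, near its mean, is bounded above and away from zero. Let $\vartheta$ be the CAMU score. With probability tending to one as $C\to\infty$,*
$$\Big(\frac{d(k)}m-o(1)\Big)\ln C\ \le\ \Theta(S_\vartheta)\ \le\ \Theta^*\ \le\ \big(4m\,d(k)+o(1)\big)\ln C .$$
*In particular, $\Theta^*/\Theta(S_\vartheta)\le4m^2+o(1)$.*

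*Proof:* See Appendix III.

The hypothesis covers every Dirichlet law. On such federations, searching all $\binom Ck$ selections improves on the threshold by a factor bounded independently of $k$. We do not claim that $4m^2$ is sharp.

### C. Complexity Analysis

A rule that inspects the histograms jointly escapes Theorem 2, but it meets a computational barrier. The input to $\mathcal P2$ is $k$ and the rational directions of a federation. A rule *achieves factor $r$* if it always returns a feasible $S$ with $\nu^*\le r\,\nu(S)$.

**Theorem 4:** *The following hold for $\mathcal P2$. In (b) and (c), the number of labels is part of the input.*

*(a) A polynomial-time rule achieves factor $k/d(k)$. For three labels, this is at most $\sqrt{2k}$.*

*(b) Achieving any factor below $2$ is NP-hard.*

*(c) Suppose that a polynomial-time rule achieves a constant factor. Then a randomized algorithm running in time $N^{O(\log\log N)}$ distinguishes $G(N,1/2)$ from every $N$-vertex graph containing a clique of size $\lceil\ln N\rceil^2$, with error probability $o(1)$.*

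*Proof:* See Appendix IV.

The hypothesis of Manurangsi et al. [13] states that, for some $\delta\in(0,1/2)$, no $N^{o(\log N)}$-time algorithm detects a clique of size $\lceil N^\delta\rceil$ planted in $G(N,1/2)$. Under this hypothesis, part (c) excludes every constant factor.

## V. A Worked Example

Take three labels at unit distance from one another, uniform $\bar\pi$, and $k=3$. Seven equal-sized clusters have offsets $\varepsilon u_c$, where $\varepsilon\le1/18$.

| $c$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $u_c$ | $(1,-1)$ | $(1,0)$ | $(1,1)$ | $(0,3)$ | $(0,-3)$ | $(0,6)$ | $(-3,-6)$ |
| $W_c/\varepsilon$ | 1 | 1 | 2 | 3 | 3 | 6 | 9 |

CAMU selects $\{1,2,3\}$. These offsets all have first coordinate $\varepsilon$, so (2) gives $\Lambda\ge\varepsilon/(1+\varepsilon)$.

Each cluster in $\{4,5,6\}$ is farther from $\bar\pi$. Nevertheless, the weights $(1,\frac13,-\frac13)$ sum to one and cancel the first two moments, giving $\Lambda\le54\varepsilon^3$. As $\varepsilon\to0$, this selection is three times as fast. A negative weight is unavoidable in such a cancellation, because $\sum_cG_c\|u_c\|^2$ must vanish.

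## VI. Conclusion

Under label skew, the benefit of multi-round updates is governed by polynomial interpolation between the selected histograms. A contribution threshold is within a label-dependent constant of optimal on large random federations. It can lose a factor approaching $k$ on structured ones, where optimal selection is also hard to approximate. The analysis does not cover channel or sampling noise, which signed weights can amplify, or clusters that reweight their own labels.

## Appendix I: Proof of Theorem 1

Write $j=|S|$ and $\Lambda=\Lambda(S)$.

### A. Upper Bound

Suppose that $e=\|w-w^*\|\le1$. Let $\pi(x)$ be the PMF with offset $x$, and put $g_\ell(z)=\nabla f_\ell(w+z)-\nabla f_\ell(w)$. By strong convexity, the equation
$$\sum_\ell\pi_\ell(x)\,g_\ell(\phi(x))=-\nabla F(w) \tag{6}$$
has a unique solution. It satisfies $\|\phi(x)\|\le\kappa e$ and $\phi(0)=w^*-w$. The implicit function theorem makes $\phi$ a $C^k$ function on a neighborhood of the simplex of offsets.

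On that simplex, $\|\partial^\alpha\phi\|\le Ke$ for $|\alpha|\le k$. To see this, apply $\partial^\alpha$ to (6) and induct on $|\alpha|$. The coefficient of $\partial^\alpha\phi$ is a Hessian bounded below by $\mu I$. Every other term is a bounded multiple either of some $g_\ell(\phi)$, or of a derivative of $g_\ell$ applied to one or more lower-order derivatives of $\phi$. Each has norm at most $Ke$, by A1, A2 and $e\le1$.

We use Kergin interpolation [14], [15]. For a $C^j$ function on a convex set and nodes $y_0,\dots,y_j$, the polynomial
$$P(x)=\sum_{i=0}^j\int_{\Sigma_i}D^i\phi\Big(\sum_{l=0}^it_ly_l\Big)[x-y_0,\dots,x-y_{i-1}]\,dt$$
agrees with $\phi$ at every node. Here $\Sigma_i$ is the standard $i$-simplex, with total mass $1/i!$.

Take as nodes $0$ and the $x_c$ with $c\in S$. Then $\deg P\le j$, and the norms of the coefficients of $P$ sum to at most $Ke$. By (1),
$$\Big\|\phi(0)-\sum_cG_c\phi(x_c)\Big\|=\Big\|P(0)-\sum_cG_cP(x_c)\Big\|\le K\Lambda e .$$

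Iteration (4) is gradient descent with limit $\phi(x_c)$, so
$$\|z_{c,n+1}-\phi(x_c)\|\le(1-1/\kappa)^{n}\kappa e.$$
Choose $n$ with $\kappa(1-1/\kappa)^n\sum_c|G_c|\le\Lambda$. After enlarging $K$, we have $\|w^+-w^*\|\le K\Lambda e$. If $K\Lambda\le1$, iterate this bound. Otherwise the output $0$ already satisfies the theorem.

### B. Lower Bound

We use a chain in the manner of [3], [11], with links that no selected cluster can cross alone. Fix $n$ and $T$.

*Step 1: one link.* Let $Q$ attain (2). Homogenizing with $\sum_\ell\pi_\ell$ gives a form $\tilde Q$ of degree $j$ on $\mathbb R^{m+1}$ such that
$$\|\tilde Q\|_1\le K,\qquad \tilde Q(\bar\pi)=\Lambda,\qquad \tilde Q(\pi_c)=0\quad(c\in S).$$
Fix a smooth probability density $\psi$ with compact support in $(\mu,L)^{m+1}$, and set $\sigma=\tilde Q(\partial)\psi$. For every PMF $\pi$ and every smooth $p$ on $[\mu,L]$, integration by parts gives
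$$\int p(\pi^\top h)\,\sigma(h)\,dh=(-1)^j\tilde Q(\pi)\int p^{(j)}(\pi^\top h)\,\psi(h)\,dh .$$
Consequently, for $c\in S$ and $0\le i\le n$,
$$\int(\pi_c^\top h)^i\sigma=0,\qquad\int\frac{\sigma}{\bar\pi^\top h}\ge\frac{\Lambda}{L^{j+1}},\qquad Z:=\int|\sigma|\le K. \tag{7}$$

Apply Carathéodory's theorem separately to the positive and negative parts of $\sigma$. This gives finitely many points $h_r\in[\mu,L]^{m+1}$, with signed masses $\sigma_r$, that preserve all the integrals in (7). Define
$$B_\ell=\operatorname{diag}\big((h_{r\ell})_r\big),\qquad a_r=\sqrt{|\sigma_r|/Z},\qquad b_r=\operatorname{sign}(\sigma_r)\,a_r .$$
Let $B_c$ and $\bar B$ be the mixtures of the $B_\ell$ under $\pi_c$ and $\bar\pi$. The vectors $a$ and $b$ are orthonormal, and
$$b^\top B_c^ia=0\qquad(c\in S,\ 0\le i\le n). \tag{8}$$
Also $g:=a^\top\bar B^{-1}a=b^\top\bar B^{-1}b\le1/\mu$. By (7) and the Cauchy–Schwarz inequality, $\rho:=a^\top\bar B^{-1}b/g$ satisfies $\Lambda/K\le\rho<1$.

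*Step 2: the chain.* Take the model space
$$X=\{(w_1,\dots,w_T):\ b^\top w_t=a^\top w_{t+1}\text{ for }1\le t<T\},$$
with the inherited Euclidean inner product. On $X$, define
$$f_\ell(w)=\tfrac12\sum_tw_t^\top B_\ell w_t-\gamma\,a^\top w_1,$$
where $\gamma>0$ is chosen so that $\|w^*\|=1$. Assumptions A1–A3 hold, and
$$\nabla F_c(w)=\Pi\,(B_cw_1-\gamma a,\ B_cw_2,\ \dots,\ B_cw_T).$$
Here $\Pi$ is the orthogonal projection onto $X$. For each $t<T$, it replaces the $b$-component of block $t$ and the $a$-component of block $t+1$ by their mean. It changes nothing else.

Let $X_0=\{0\}$. Among the vectors of $X$ that vanish after block $t$, let $X_t$ consist of those with $b^\top w_t=0$. Let $Y_{t,c,i}$ consist of those with $w_t\in\operatorname{span}(a,B_ca,\dots,B_c^ia)$.

Suppose that all gradients known before round $t$ lie in $X_{t-1}$. After the first stage, they lie in $Y_{t,c,0}$, which does not depend on $c$. Now let $c\in S$, $i<n$ and $w\in Y_{t,c,i}$. By (8), block $t$ of the unprojected gradient is orthogonal to $b$. Projection therefore leaves the later blocks zero and changes block $t$ only along $a$. Hence $\nabla F_c(w)\in Y_{t,c,i+1}$.

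Since $Y_{t,c,n}\subseteq X_t$ by (8), induction gives $w^{[T]}\in X_T$.

*Step 3: the minimizer.* Write $\xi_0=a^\top w_1$ and $\xi_t=b^\top w_t$. For fixed values of these coordinates, the minimum of $w_t^\top\bar Bw_t$ is
$$\frac{\xi_{t-1}^2+\xi_t^2-2\rho\,\xi_{t-1}\xi_t}{g(1-\rho^2)} .$$
At $w^*$, stationarity gives $\xi_T=\rho\xi_{T-1}$, and $2\xi_t=\rho(\xi_{t-1}+\xi_{t+1})$ for $0<t<T$. Thus $\xi_t=\xi_T\cosh((T-t)\theta)$, where $\cosh\theta=1/\rho$ and so $e^\theta\le2/\rho$.

Moreover, $\gamma\xi_0=w^{*\top}\nabla^2F\,w^*\ge\mu$ and $\gamma=\|\nabla^2F\,w^*\|\le L$. Hence $\xi_0\ge1/\kappa$. The last block of $w^{[T]}$ is orthogonal to $b$, so
$$\|w^{[T]}-w^*\|\ge\xi_T\ge\kappa^{-1}(\rho/2)^T\ge(\Lambda/K)^T.\qquad\blacksquare$$

## Appendix II: Proofs of Corollary 1 and Theorem 2

*Corollary 1(a).* Every feasible polynomial in (2) is a multiple of $\prod_{c\in S}(x-x_c)$, whose norm lies in $[1,2^k]$. Hence $\Lambda(S)$ is within a constant factor of $\prod_cW_c$. Apply Theorem 1.

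*Corollary 1(b).* Let $Q$ attain $\nu=\nu(S)$. For $\varepsilon\le1$, the polynomial $\varepsilon^\nu Q(x/\varepsilon)/\|Q\|_1$ is feasible in (2). Thus $\Lambda(S)\ge\varepsilon^\nu/\|Q\|_1$.

Conversely, every polynomial of degree below $\nu$ that vanishes at the $u_c$ also vanishes at $0$. By linear algebra, there are weights with $\sum_cG_cu_c^\alpha=0^\alpha$ for all $|\alpha|<\nu$. Substituting them in (1) gives $\Lambda(S)=O(\varepsilon^\nu)$. Apply Theorem 1. $\blacksquare$

*Theorem 2.* Fix a small rational $\varepsilon>0$, and consider the $4k^2$ candidate offsets
$$\varepsilon\,(i,\ ij),\qquad1\le i,j\le2k .$$
Only finitely many rational PMFs can occur in the construction, so fix a common sample size that realizes them all. Sort the candidates by score.

The upper half contains $2k^2$ points, so it includes a set $A$ of $k$ points with the same $i$. These lie on a line that misses the origin. Likewise, the lower half includes a set $B$ of $k$ points with the same $j$. These lie on a line through the origin. A polynomial that vanishes on $B$ but not at $0$ restricts to a nonzero polynomial with $k$ roots on that line, so $\nu(B)=k$.

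Form a federation from $A$, indexed first, from $B$, and from two clusters with offsets
$$\pm(\tfrac16,0)-\tfrac12\sum_{c\in A\cup B}x_c .$$
The offsets sum to zero, so $\bar\pi$ is uniform. All the PMFs are valid for small $\varepsilon$.

Every member of $A$ outranks every member of $B$, so $S_\vartheta$ avoids $B$. The affine function vanishing on $A$ gives $\Lambda(S_\vartheta\cap A)\ge\varepsilon/2$. By (3), each of the two extra clusters costs only a constant factor. Therefore
$$\Theta(S_\vartheta)\le\ln(1/\varepsilon)+K,\qquad\Theta(B)\ge k\ln(1/\varepsilon)-K .$$
The second constant is uniform because only finitely many sets of directions can form $B$. Taking $\varepsilon$ small proves the first claim.

For the converse, let $\Lambda_0=\min_c\Lambda(\{c\})$. By (3), every selection has $\Lambda\ge\Lambda_0^k$, so $\Theta^*\le k\ln(1/\Lambda_0)+K$. By equivalence of norms, a cluster $c$ of least $W_c$ has $\Lambda(\{c\})\le K\Lambda_0$. Hence $\Theta(S)\ge\Theta(\{c\})\ge\ln(1/\Lambda_0)-K$. $\blacksquare$

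## Appendix III: Proof of Theorem 3

Here constants may also depend on the sampling law. We use the following consequence of the Brudnyi–Ganzburg inequality [16]. If $Q$ has degree at most $d$, where $d\ge1$, and $\|Q\|_1=1$, then
$$\operatorname{vol}\{y\in[-1,1]^q:\ |Q(y)|\le\tau\}\le K_{q,d}\,\tau^{1/d}. \tag{9}$$

Identify PMFs with their first $m$ entries. Choose $r_0\le1$ so that the density bounds hold within $\ell_\infty$-distance $2r_0$ of the mean. The event $\mathcal G$ that $\bar\pi$ is within $r_0$ of the mean has probability tending to one. Call a cluster *near* if $\|x_c\|_\infty\le r_0$.

Fix $j\le k$ clusters and condition on all the others. The map from their PMFs to their offsets is affine, with determinant $(1-j/C)^m$. On $\mathcal G$, the PMFs of near clusters lie where the density is bounded. A union bound therefore gives, for measurable $E\subseteq[-r_0,r_0]^{mj}$ and large $C$,
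$$\Pr\big(\mathcal G,\text{ and some $j$ distinct clusters have offset tuple in }E\big)\le KC^j\operatorname{vol}(E). \tag{10}$$

### A. Speed of the Threshold

Put $r=C^{-1/m}\ln^2C$, and take a grid of side $r$. Each of the $O(C)$ grid cubes inside the above neighborhood has expected occupancy at least $\ln^2C/K$. By a Chernoff bound, with probability $1-o(1)$ all of them contain at least $k$ PMFs. This includes the cube containing $\bar\pi$. With equal sizes, CAMU selects the smallest $W_c$. Every selected offset thus lies in $[-r',r']^m$, where $r'=Kr$.

Let $d=d(k)$ and $j=\binom{d-1+m}{m}\le k$. The determinant
$$V(y_1,\dots,y_j)=\det\big(y_i^\alpha\big)_{i\le j,\ |\alpha|<d}$$
is a nonzero polynomial of degree at most $k^2$. By (9) and (10), the probability that $\mathcal G$ holds and some $j$ offsets in $[-r',r']^m$ have $|V(x/r')|\le\tau$ is at most
$$K(\ln C)^{2mj}\,\tau^{1/k^2}.$$
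This tends to zero when $\tau$ is a sufficiently large negative power of $\ln C$.

Outside that event, take any $j$ selected clusters. Cramer's rule gives weights of size at most $K/\tau$ with $\sum_cG_cx_c^\alpha=0^\alpha$ for $|\alpha|<d$. Hence
$$\Lambda(S_\vartheta)\le Kr^d/\tau=C^{-d/m+o(1)}.$$

### B. Speed of the Best Selection

Formula (1) defines $\Lambda$ for any tuple of points. For $j\le k$, put $\delta_j=C^{-2d(j)}$. Call a $j$-tuple in $[-r_0,r_0]^{mj}$ *exceptional* if every subtuple $B$ with $|B|\ge j/2$ has $\Lambda(B)\le\delta_j$. We bound the volume of the exceptional tuples.

Take such a subtuple $B$, of size $i$, with optimal weights $G$. The case $\alpha=0$ of (1) gives $\sum_cG_c\ge1/2$ for large $C$. Some $c\in B$ therefore has $|G_c|\ge1/(2k)$.

By counting dimensions, there is a polynomial $Q$ with $\|Q\|_1=1$ and degree at most $d(i)\le i$ that vanishes at $0$ and at the other $i-1$ points of $B$. For every such $Q$, (1) gives
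$$|G_cQ(x_c)|=\Big|Q(0)-\sum_{c'\in B}G_{c'}Q(x_{c'})\Big|\le\delta_j .$$
By (9), $x_c$ lies in a set that is determined by the other $i-1$ points and has volume at most $K\delta_j^{1/d(i)}\le KC^{-2}$.

Start from the whole tuple, remove this point, and repeat while at least $j/2$ points remain. This removes $\lfloor j/2\rfloor+1\ge(j+1)/2$ points. Integrate in the order of removal, and sum over the at most $j!$ possible orders. The exceptional tuples have volume at most $KC^{-j-1}$. By (10), with probability $1-o(1)$ no tuple of at most $k$ distinct near clusters is exceptional.

On this event, every set of $j\le k$ near clusters has a subset of size at least $j/2$ with $\Lambda>\delta_j$. Given any selection $S$, repeatedly remove such a subset from its near clusters. Each cluster that is not near has $\Lambda(\{c\})\ge r_0/2$. Thus (3) yields
$$\ln\frac1{\Lambda(S)}\le2\ln C\sum_{i\ge0}d(k/2^i)+K .$$

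Comparing factors shows that $\binom{d+m}{m}\le2^m\binom{\lfloor d/2\rfloor+m}{m}$. It follows that $d(y/2^m)\le d(y)/2$, so the sum is at most $2m\,d(k)$. Theorem 1 converts the estimates of both subsections into the stated bounds. $\blacksquare$

## Appendix IV: Proof of Theorem 4

### A. The Approximation Rule

If $k\ge C$, select all clusters. Otherwise form the vectors $(u_c^\alpha)_{|\alpha|<d(k)}$, which have at most $k$ entries. Select clusters whose vectors form a basis of their span.

A polynomial of degree below $d(k)$ that vanishes on this selection vanishes on every cluster. So either $\nu(S)=\nu^*$ or $\nu(S)\ge d(k)$. Since $\nu^*\le k$, the rule achieves factor $k/d(k)$. For $m=2$ and $d=d(k)$, we have $k\le d(d+3)/2\le2d^2$, which gives $k/d\le\sqrt{2k}$.

### B. NP-Hardness

We adapt the standard reduction from Exact Cover by 3-Sets to sparse linear systems [17]. Given triples on $3k\ge6$ labels, create one cluster for each triple and one for each single label. Its direction points from the uniform PMF to the uniform distribution on its labels.

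Give each triple cluster relative size $3$. Give the cluster of label $\ell$ relative size $1+\Delta-\Delta_\ell$, where $\Delta_\ell$ counts the triples containing $\ell$ and $\Delta=\max_\ell\Delta_\ell$. The global PMF is then uniform.

We have $\nu(S)\ge2$ exactly when $0$ lies in the affine hull of the selected directions. This requires the selected label sets to cover all $3k$ labels. With $|S|\le k$, they must form an exact cover by triples. Conversely, the directions of an exact cover average to zero. Thus $\nu^*\ge2$ if an exact cover exists, and $\nu^*=1$ otherwise. A rule with factor below $2$ would find an exact cover whenever there is one.

### C. Reduction from Planted Clique

Subsampling tuples follows the randomized graph products used in [13]. The clique count below is a Kleitman–Winston argument [18].

*Construction.* Suppose that a rule achieves factor $r$, and fix an integer $D>2r$. Given a graph on $N$ vertices, put
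$$\beta=\lceil\ln N\rceil,\quad k=\beta^{3D},\quad s=\lceil40D^2\ln\beta\rceil,\quad p=2k(2/\beta^2)^s,\quad R=N^{2sk}.$$
For large $N$, we have $p<1$. List all ordered $s$-tuples of distinct, pairwise adjacent vertices, and retain each independently with probability $p$. If none is retained, report that there is no large clique.

Assign $\beta$ coordinates to each vertex, so that $m=N\beta$. Each retained tuple becomes a cluster. Its direction has independent uniform entries from $\{1,\dots,R\}$ on the coordinates of its vertices, and zeros elsewhere. Add one balancing cluster whose direction is minus the sum of the others, and make all sizes equal. The construction takes time $N^{O(s)}=N^{O(\log\log N)}$.

*Graphs with a clique of size $\beta^2$.* The clique contains at least $(\beta^2/2)^s$ ordered tuples. With probability $1-o(1)$, at least $k$ of them are retained. Fix $k$ such tuples and reveal their directions one at a time.

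Let $\mathcal I_i$ be the space of polynomials of degree below $D$, in the $\beta^3$ coordinates of the clique, that vanish at the first $i$ directions. Then
$$\dim\mathcal I_0\le(\beta^3+1)^{D-1}\le k.$$
Suppose that $\mathcal I_i$ contains some $Q$ with $Q(0)\ne0$. The restriction of $Q$ to the coordinates of the next tuple is nonzero, since that coordinate subspace contains the origin. By the Schwartz–Zippel lemma, $\dim\mathcal I_{i+1}<\dim\mathcal I_i$ with probability at least $1-D/R$.

If $\mathcal I_k$ contains such a $Q$, then so does every earlier space. Outside an event of probability at most $kD/R$, the dimension has then dropped $k$ times, which forces $\mathcal I_k=\{0\}$. This is a contradiction. Hence $\nu^*\ge D$ with probability $1-o(1)$.

*The random graph.* Call a vertex of a set $U$ *heavy* if it has more than $3|U|/4$ neighbors in $U$. Fix $Y\subseteq U$ with $|Y|=50\beta$ and $|U|=v$. The sum of the degrees within $U$ of the vertices of $Y$ has mean at most $|Y|v/2$. It is a weighted sum of independent edge indicators, whose squared weights total at most $2|Y|v$. By Hoeffding's inequality, all vertices of $Y$ are heavy with probability at most
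$$e^{-|Y|v/16}\le N^{-3v}.$$
There are at most $N^{2v}$ pairs $(U,Y)$. So with probability $1-o(1)$, every vertex set has fewer than $50\beta$ heavy vertices. Condition on such a graph.

Let $|U|=v\le k$. Build an ordered $s$-clique in $U$ by repeatedly choosing a vertex from the current common neighborhood within $U$. There are at most $50\beta$ choices that are heavy in this neighborhood. Any other choice has at most $k$ possibilities and shrinks the neighborhood to at most $3/4$ of its size. Such choices occur at most $1+4\ln k$ times.

Summing over the $2^s$ patterns of choices, $U$ contains at most $(100\beta)^sk^{1+4\ln k}$ ordered $s$-cliques. The expected number retained is at most
$$2k^{2+4\ln k}(200/\beta)^s=\exp\big(-(4+o(1))D^2\ln^2\beta\big)\le e^{-2}.$$
The probability that at least $\beta v$ are retained is therefore at most $e^{-2\beta v}\le N^{-2v}$. Take a union bound over $U$. With probability $1-o(1)$, any $j\le k$ retained tuples cover at least $j/\beta$ vertices, and hence at least $j$ coordinates.

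By Hall's theorem, any family of at most $k$ retained tuples can be matched to distinct coordinates in their supports. The corresponding minor is a nonzero polynomial in the random entries, so it vanishes with probability at most $k/R$. There are at most $N^{sk}$ families. With probability $1-o(1)$, all of them have linearly independent directions.

Linearly independent directions lie on a hyperplane that misses the origin. One further affine factor handles the balancing cluster. Hence $\nu^*\le2$.

*The test.* Run the rule, and check by linear algebra whether its selection has $\nu(S)\ge3$. With probability $1-o(1)$, a graph with the large clique gives $\nu(S)\ge D/r>2$, while $G(N,1/2)$ gives $\nu(S)\le2$. The total time is $N^{O(\log\log N)}$. $\blacksquare$
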